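\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wto}{\rightharpoonup}

\title{The critical penetration rate of driver-assist vehicles for generic second order traffic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many driver-assist vehicles are needed to impose a prescribed Generic Second Order Model (GSOM) on single-lane ring traffic. A randomly placed fraction $p$ of the vehicles is controlled, subject to a speed limit and a headway constraint. The human drivers are deterministic, follow a concave speed-headway relation with bounded lag and settle behind a steady leader, but they may be string unstable. For GSOMs whose speed decreases with the density and stays between zero and the limit, we find an explicit critical rate $p_\ast$. Above it, we construct a collision-free feedback between consecutive driver-assist vehicles, started from rest and independent of the number of vehicles. Under this feedback the particle system converges to the entropy solution of the GSOM for all times, provided the initial headways are bounded above and away from zero. Below $p_\ast$, some solutions cannot be produced by any admissible control. For the model of Chiarello, Piccoli and Tosin with recommended headway $s_d$ we obtain $p_\ast=(1-1/\max\rho s_d)_+$, which vanishes for the generalised Aw-Rascle-Zhang model. We also compute the $\Gamma$-limit of a class of convex vehicle-wise costs of speed and congestion, in which $p$ appears explicitly.
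\end{abstract}

\section{Introduction}
Human drivers generate stop-and-go waves even without bottlenecks~\cite{sugiyama}, and a few automated vehicles are able to damp them~\cite{stern}. One may then hope for more: to choose a macroscopic traffic law and have the automated vehicles enforce it on everybody else. Chiarello, Piccoli and Tosin~\cite{CPT} gave this idea a multiscale form, see also~\cite{DTZ}. In their Follow-the-Leader (FTL) model, a driver with headway $s$ and Lagrangian marker $\omega$ travels at speed $V(s,\omega)$. A fraction $p$ of the vehicles, the \textit{penetration rate}, is steered towards a recommended headway $s_d$. A formal hydrodynamic limit of an Enskog-type equation leads them to the Generic Second Order Model (GSOM)
\begin{equation}
\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho wv)=0
\label{eq:GSOM}
\end{equation}
with $v=V(s_d(\rho,w),w)$, after which they choose $s_d$ by macroscopic optimisation. The rate $p$ is absent from~\eqref{eq:GSOM}. It is noted in~\cite{CPT} that the model presupposes a large enough $p$, but how large is left open. So is the question whether any controlled particle system converges to~\eqref{eq:GSOM}.

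Rigorous micro-macro limits are known for uncontrolled first order FTL models~\cite{DFR}, for models with a conserved marker~\cite{AKMR,BR,DFFR}, for random mixtures of drivers~\cite{CF} and for second order models reactive enough to obey a comparison principle~\cite{FS}. These results do not cover \textit{string-unstable} drivers, who amplify the oscillations of their leader and are the main reason to control traffic. Such drivers are instead central in the control literature, which deals mostly with linearised dynamics or with the neighbourhood of a uniform flow of a fixed number of vehicles~\cite{BT,HPT,KT,ZWL}. Nonlinear safety and optimal control have been studied for finite platoons~\cite{alanqary,ZMY}. Many-particle limits of controlled systems are available for mean-field interactions~\cite{ACPS,FPR}, whereas moving bottleneck models~\cite{GGLP} assume the macroscopic law of the human traffic from the outset.

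In this paper, we answer both questions at the level of the particle system. We consider a single-lane ring and deterministic drivers who follow a concave $V$ with bounded lag and settle behind a steady leader. Let $S(v,\omega)$ be the headway of a human driver cruising at speed $v$, and let $A(v,\omega)<S(v,\omega)$ be the least headway allowed to a driver-assist vehicle. Write the desired closure of~\eqref{eq:GSOM} as $1/\rho=D(v,w)$, with $D$ increasing on a compact range of positive speeds below the speed limit. Then the critical penetration rate is
\begin{equation}
p_\ast=\max_{v,\,\omega}\frac{(S-D)_+}{S-A}.
\label{eq:pstar}
\end{equation}
One may guess this value from steady states, and a related bound on the equilibrium speed is given in~\cite{ZWL}. Our main result is that string instability, shocks and arbitrarily long strings of human drivers do not raise it. More precisely:
\begin{enumerate*}[label=\roman*)]
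\item for $p>p_\ast$, a feedback which does not depend on the number of vehicles keeps all headways admissible and yields the entropy solution of~\eqref{eq:GSOM} as hydrodynamic limit (Theorem~\ref{thm:main}). The driver-assist vehicles start from rest and the initial headways are bounded above and away from zero, but no closeness to equilibrium is required;
\item for $p<p_\ast$, some solutions of~\eqref{eq:GSOM} are not the limit of any admissible controls (Corollary~\ref{cor:threshold});
\item for every $p>0$, a class of convex vehicle-wise optimisation criteria converges to an explicit macroscopic problem, whose constraint and cost both contain $p$ (Theorem~\ref{thm:gamma}).
\end{enumerate*}
To our knowledge, i) is the first hydrodynamic limit, valid past shocks, for traffic which may consist almost entirely of string-unstable drivers. We stress that our feedback differs from that of~\cite{CPT} and that we do not study the Enskog-type equation.

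As in~\cite{CPT}, the control is binary and acts on an extrapolated headway. However, it couples two consecutive \textit{driver-assist} vehicles across the human drivers between them, an architecture found in~\cite{GOM,ZMY}. We design it so that the extrapolated positions solve a first order FTL model exactly. Variables of this kind are used in~\cite{FIM,FS} to obtain comparison principles, and the limit of the first order model follows the approach of~\cite{AKMR,BR}. The new step is to show that the human drivers always fit in the space left to them, with a mean margin as small as we please. The actual positions are time averages of the extrapolated ones. Hence they have small accelerations and inherit every convex headway constraint, which takes care of short platoons. Long platoons may oscillate strongly, but they are rare and we bound the room they need linearly in their size.

Section~\ref{sect:FTL} introduces the particle model and derives a constraint obeyed by all its limits. Section~\ref{sect:GSOM} constructs the feedback and proves the hydrodynamic limit. Section~\ref{sect:opt} is devoted to optimisation, Section~\ref{sect:cases} to some case studies and Section~\ref{sect:conclusions} to final comments.

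\section{Follow-the-Leader traffic with driver-assist vehicles}
\label{sect:FTL}
\subsection{Microscopic description}
We place $N$ vehicles on a ring of length $NL$. Their positions $x_i$, $i\in\Z$, satisfy $x_{i+N}=x_i+NL$ and their headways are $s_i:=x_{i+1}-x_i$, vehicle lengths being subtracted. The markers are $\omega_i:=w(i/N)$, where $w$ is $1$-periodic and piecewise continuous, with values in a compact interval $\Omega$.

Vehicle $i$ is driver-assist if $\Theta_i=1$ and human if $\Theta_i=0$. We take $\Theta_0,\dots,\Theta_{N-1}$ from a fixed two-sided stationary ergodic sequence with mean $p\in(0,1]$ and repeat them periodically. Independent Bernoulli variables are the main example. Throughout, $N$ is so large that at least one vehicle is driver-assist.

\begin{assumption}
\label{ass:V}
We require that:
\begin{enumerate}[label=(\roman*)]
\item $V:\R_+\times\Omega\to[0,1]$ and $\partial_sV$ are continuous, $V(0,\omega)=0$, $\partial_sV>0$ and $V$ is concave in $s$;
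\item the speed limit $\bar v>0$ satisfies $\bar v\leq V(\bar s,\omega)$ for some $\bar s$ and all $\omega$;
\item the safety headway $A:[0,\bar v]\times\Omega\to\R_+$ and $\partial_vA$ are continuous, $A(0,\omega)=0$ and $A$ is convex and non-decreasing in $v$.
\end{enumerate}
\end{assumption}

We denote by $S(\cdot,\omega)$ the inverse of $V(\cdot,\omega)$, which is convex, and by $K\geq1$ a bound for $\partial_vS$ and $\partial_vA$ on $[0,\bar v]\times\Omega$.

\begin{assumption}
\label{ass:human}
Behind any non-decreasing Lipschitz trajectory $x_{i+1}$, a human driver follows a causally determined trajectory $x_i\in C^1$. The following hold with constants independent of $i$, $N$ and $x_{i+1}$:
\begin{enumerate}[label=(\roman*)]
\item $s_i\geq0$ and $0\leq\dot x_i\leq B$, where $B\geq1$;
\item $\left|\int_{t_1}^{t_2}(\dot x_i-V(s_i,\omega_i))\,dt\right|\leq B$ for all $t_1<t_2$;
\item for all $\delta,R>0$ there are $\delta'\in(0,\delta]$ and $T'>0$ such that, if $v\in[0,\bar v]$ and $s_i\leq R$, $|\dot x_{i+1}-v|\leq\delta'$ on $[t_1,t_2]$, then $|\dot x_i-v|\leq\delta$ and $|s_i-S(v,\omega_i)|\leq\delta$ on $[t_1+T',t_2]$.
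\end{enumerate}
\end{assumption}

These conditions concern one driver at a time. Since $\delta'$ may be much smaller than $\delta$, they allow perturbations to grow along a string of vehicles. Our examples are the law of~\cite{CPT},
\begin{equation}
\dot x_i=V(s_i,\omega_i),
\label{eq:first}
\end{equation}
and the optimal velocity model~\cite{bando} with an FTL term~\cite{AKMR,greenberg},
\begin{equation}
\ddot x_i=\beta\bigl(V(s_i,\omega_i)-\dot x_i\bigr)+P'(s_i)(\dot x_{i+1}-\dot x_i),\qquad 0\leq\dot x_i(0)\leq P(s_i(0)).
\label{eq:second}
\end{equation}
Here $\beta>0$ is arbitrary and $P\in C^1(\R_+)$ is bounded and non-decreasing, with $P(0)=0$ and $P\geq V(\cdot,\omega)$ for all $\omega$. Linearising, one finds that~\eqref{eq:second} is string unstable wherever $2\partial_sV>\beta+2P'$. For the long-time behaviour of related models, see~\cite{CGK}.

\begin{proposition}
For positive initial headways, both~\eqref{eq:first} and~\eqref{eq:second} satisfy Assumption~\ref{ass:human}.
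\end{proposition}
\begin{proof}
We omit $\omega_i$. In terms of $\xi:=\dot x_i-P(s_i)$, equation~\eqref{eq:second} is the locally Lipschitz system $\dot x_i=\xi+P(s_i)$, $\dot\xi=\beta(V(s_i)-\dot x_i)$. While $s_i>0$ we have $\dot\xi\leq-\beta\xi$ and $\ddot x_i\geq-(\beta+P')\dot x_i$, hence $0\leq\dot x_i\leq P(s_i)$. Then $\dot s_i\geq-P(s_i)$, so $s_i$ never vanishes. This proves (i), and (ii) follows because $\xi$ is bounded.

For (iii), set $\sigma:=s_i-S(v)$, $\eta:=\dot x_i-v$, $r:=V(s_i)-v$, $e:=\dot x_{i+1}-v$ and $G:=P(s_i)-P(S(v))+\beta\sigma$. Then
$$\dot\sigma=e-\eta,\qquad\dot\eta=\beta(r-\eta)+P'(s_i)(e-\eta),\qquad\dot\eta-\dot G=\beta(r-e).$$
For $s_i\leq R$, the function $W:=\frac12\eta^2+\frac12(\eta-G)^2+2\beta\int_{S(v)}^{s_i}(V(s)-v)\,ds$ is bounded and comparable to $\eta^2+\sigma^2$, and $rG$ is comparable to $\sigma^2$, uniformly in $v$ and $\omega_i$. Therefore
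$$\dot W=-(\beta+P')\eta^2-\beta rG+O(|e|)\leq-cW+O(|e|)$$
with $c>0$, which gives (iii).

For~\eqref{eq:first}, (i) follows from $\dot s_i\geq-V(s_i)$ and (ii) is trivial. Finally, (iii) follows from $\eta=r$, $\dot\sigma=e-r$ and $r\sigma\geq c\sigma^2$.
\end{proof}

As in~\cite{CPT}, the control acts directly on the speed. A \textit{control} is thus a choice of Lipschitz trajectories for the driver-assist vehicles, issuing from their initial positions. It determines the motion of all human drivers. We call it \textit{admissible} if
\begin{equation}
0\leq\dot x_i\leq\bar v,\qquad s_i\geq A(\dot x_i,\omega_i)\qquad\text{for a.e. }t,\text{ whenever }\Theta_i=1.
\label{eq:adm}
\end{equation}
The headway constraint of~\cite{CPT} corresponds to $A=0$.

\subsection{Hydrodynamic scaling}
We describe the traffic stream by the rescaled position of the vehicle with label $m$,
$$X^N(t,m):=\frac1Nx_{\lfloor Nm\rfloor}(Nt).$$
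Given $T>0$, we regard $X^N$ as an element of $\cX:=C([0,T];L^1(0,1))$. Elements of $\cX$ are always extended by $X(t,m+1)=X(t,m)+L$. The density $\rho(t,\cdot)$ is the image of the Lebesgue measure under $X(t,\cdot)$, so convergence in $\cX$ implies convergence of the empirical densities.

\begin{assumption}
\label{ass:init}
There are constants $s_\pm$ such that $0<s_-\leq s_i(0)\leq s_+$ for all $i$ and $N$, and $X^N(0,\cdot)$ converges uniformly to a function $X_0$.
\end{assumption}

Assumptions~\ref{ass:V},~\ref{ass:human} and~\ref{ass:init} are in force from now on. We write $\Theta^N$, $w^N$, $s^N$ for the functions of $(t,m)$ equal to $\Theta_i$, $\omega_i$, $s_i(Nt)$ when $\lfloor Nm\rfloor=i$, and $\wto$ for weak-$\ast$ convergence in $L^\infty$. Then $w^N\to w$ a.e. and, by the ergodic theorem, $\Theta^N\wto p$ almost surely. All limits below hold on one event of probability one, which depends only on the sequence $(\Theta_i)$.

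Let $S_p:=(1-p)S+pA$ and
$$\cR_p:=\bigl\{X\in\cX:\ X(0,\cdot)=X_0,\quad0\leq\partial_tX\leq\bar v,\quad\partial_mX\geq S_p(\partial_tX,w)\bigr\},$$
the inequalities being meant in distributions. In Eulerian variables, the last one reads $\rho S_p(v,w)\leq1$.

\begin{proposition}
\label{prop:constraint}
For any sequence of admissible controls, $(X^N)$ is relatively compact in $\cX$ and its limit points belong to $\cR_p$.
\end{proposition}
\begin{proof}
The functions $X^N$ are locally uniformly bounded, monotone in $m$ and $B$-Lipschitz in $t$, whence compactness. Let $X^N\to X$ and $v:=\partial_tX\geq0$. Notice that $s^N$ is a difference quotient of $X^N$ and that $\Theta^N\partial_tX^N=\partial_t(\Theta^NX^N)$. Moreover, by Assumption~\ref{ass:human}(ii), $(1-\Theta^N)(V(s^N,w^N)-\partial_tX^N)$ is the time derivative of a function bounded by $B/N$. Consequently
\begin{equation}
s^N\to\partial_mX\ \text{ in distributions},\qquad\Theta^N\partial_tX^N\wto pv,\qquad(1-\Theta^N)V(s^N,w^N)\wto(1-p)v.
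\label{eq:weak}
\end{equation}
The second limit gives $v\leq\bar v$. For $k\in[0,\bar v]$, convexity and~\eqref{eq:adm} yield, omitting the argument $w^N$,
$$s^N\geq(1-\Theta^N)\bigl[S(k)+\partial_vS(k)(V(s^N)-k)\bigr]+\Theta^N\bigl[A(k)+\partial_vA(k)(\partial_tX^N-k)\bigr].$$
By~\eqref{eq:weak}, the non-negative measure $\partial_mX$ dominates $S_p(k,w)+\partial_vS_p(k,w)(v-k)$. So does its absolutely continuous part, and we conclude by taking the supremum over rational $k$.
\end{proof}

\section{Derivation of GSOM from controlled particle dynamics}
\label{sect:GSOM}
\subsection{Microscopic binary control}
\label{sect:binary}
Let $i_j$, $j\in\Z$, be the increasing indices of the driver-assist vehicles, with $i_{j+M}=i_j+N$. We set
$$z_j:=x_{i_j},\qquad v_j:=\dot z_j,\qquad d_j:=z_{j+1}-z_j,\qquad n_j:=i_{j+1}-i_j,\qquad m_j:=i_j/N.$$
The $j$th \textit{platoon} is $I_j:=\{i_j,\dots,i_{j+1}-1\}$. It consists of $n_j-1$ human drivers, who are led by $z_{j+1}$, and of the vehicle $z_j$ behind them.

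Fix a tolerance $\delta\in(0,s_-/3]$ and define
$$C:=\max\{s_+,\bar s\}+B,\quad u_\delta:=\min\Bigl\{\bar v,\min_\Omega V(\delta,\cdot)\Bigr\},\quad\tau:=\frac{C+B}{u_\delta},\quad\kappa:=\frac{(s_++\tau)(\tau+K)}{\delta}.$$
Notice that $\kappa\geq K\geq1$. We first show that, however strongly a platoon oscillates, its lag grows at most linearly with its size.

\begin{lemma}
\label{lem:lag}
Let the vehicles $i,\dots,i+k-1$ be human. If $x_{i+k}\geq\varphi$ on $\R_+$, where $\varphi$ is non-decreasing and $\bar v$-Lipschitz, then for all $t\geq0$
$$x_i(t)\geq\varphi(t)-kC,\qquad x_i(t+k\tau)\geq\varphi(t)-k\delta.$$
\end{lemma}
\begin{proof}
Extend $\varphi$ to $t<0$ with slope $\bar v$. The functions $\varphi-C$ and $\varphi(\cdot-\tau)-\delta$ have the same properties as the extended $\varphi$. By induction, it suffices to show for $k=1$ that both are below $x_i$ on $\R_+$.

We have $\varphi(0)-x_i(0)\leq C-B$. If $\varphi(t)-x_i(t)>C-B$, let $t_1<t$ be the last time at which equality holds. On $[t_1,t]$ we have $s_i\geq\bar s$. Assumption~\ref{ass:human}(ii) then gives $x_i(t)-x_i(t_1)\geq\bar v(t-t_1)-B\geq\varphi(t)-\varphi(t_1)-B$. Thus $x_i\geq\varphi-C$.

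Next, let $t\geq0$ and $t_1:=\max\{t-\tau,0\}$. If $x_i(t)\geq\varphi(t_1)-\delta$ we are done. Otherwise $s_i>\delta$ on $[t_1,t]$ by monotonicity of the trajectories, and
$$x_i(t)\geq\varphi(t_1)-C+u_\delta(t-t_1)-B=\varphi(t_1)-u_\delta(t_1-t+\tau)\geq\varphi(t_1)-\bar v(t_1-t+\tau)=\varphi(t-\tau).\qedhere$$
\end{proof}

We call a platoon \textit{long} if $n_j>n_0$ and \textit{short} otherwise. Let $q$ be the probability that a given vehicle of the infinite stationary sequence lies in a long platoon. Since $p>0$, we have $q\to0$ as $n_0\to\infty$. We fix $n_0$ so that $\kappa q\leq\delta$, and in particular $q\leq\delta$. The room that we reserve for the $j$th platoon at speed $v\in[0,\bar v]$ is
\begin{equation}
E_j(v):=A(v,\omega_{i_j})+\sum_{i\in I_j\setminus\{i_j\}}S(v,\omega_i)+n_j\bigl(3\delta+\delta v+\kappa v\mathbf{1}_{\{n_j>n_0\}}\bigr).
\label{eq:E}
\end{equation}
This is a convex increasing function, and $E_j(0)\leq d_j(0)$. The following statement is the core of the paper.

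\begin{proposition}
\label{prop:track}
There are $\Lambda_0\geq1/\delta$ and $T_0$, independent of $N$, $w$ and of the arrangement of the vehicles, with the following property. Let $y_j$, with $y_{j+M}=y_j+NL$, be Lipschitz functions on $\R_+$ such that
\begin{equation}
y_j(0)=z_j(0),\qquad0\leq\dot y_j\leq\bar v,\qquad y_{j+1}-y_j\geq E_j(\dot y_j)\quad\text{a.e.}
\label{eq:plan}
\end{equation}
Then, for $\Lambda\geq\Lambda_0$, the control defined by $z_j+\Lambda\dot z_j=y_j$ is admissible and satisfies $|y_j-z_j|\leq\Lambda$, $|\dot v_j|\leq1/\Lambda$. Moreover, every human driver $i$ in a short platoon $I_j$ satisfies
\begin{equation}
|\dot x_i-v_{j+1}|\leq\delta,\qquad|s_i-S(v_{j+1},\omega_i)|\leq\delta\qquad\text{for all }t\geq T_0.
\label{eq:loceq}
\end{equation}
\end{proposition}
\begin{proof}
Extend $y_j$ and $z_j$ by constants to $t<0$. The inequalities in~\eqref{eq:plan} then hold on $\R$, and $z_j$ is the convolution of $y_j$ with the probability kernel $\Lambda^{-1}e^{-t/\Lambda}\mathbf{1}_{\{t>0\}}$. Hence $0\leq v_j\leq\bar v\leq1$, $|y_j-z_j|\leq\Lambda$ and $|\dot v_j|=|\dot y_j-v_j|/\Lambda\leq1/\Lambda$. By Jensen's inequality,
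\begin{equation}
d_j\geq E_j(v_j)\qquad\text{on }\R.
\label{eq:Jensen}
\end{equation}
It remains to prove~\eqref{eq:loceq} and $s_{i_j}\geq A(v_j,\omega_{i_j})$. For the latter, $s_{i_j}\geq Kv_j$ is sufficient. We write $n=n_j$.

\smallskip
\textit{Short platoons.} By Lemma~\ref{lem:lag} with $\varphi=z_{j+1}$, the human headways in $I_j$ add up to at most $R:=n_0C$. We apply Assumption~\ref{ass:human}(iii) $n_0$ times, choosing the tolerances from the last driver to the first. This gives $\delta_0,T_0>0$ such that, if $t\geq T_0$ and $|v_{j+1}-v|\leq\delta_0$ on $[t-T_0,t]$, then at time $t$ all human speeds in $I_j$ are within $\delta$ of $v$ and all human headways are within $\delta$ of $S(v,\omega_i)$. We set
$$\Lambda_0:=\max\left\{\frac1\delta,\ \frac{T_0}{\delta_0},\ \frac{T_0^2+KT_0}{s_-},\ \frac{4K^2(R+K)}{\delta^2}\right\}.$$
The choice $v=v_{j+1}(t)$ yields~\eqref{eq:loceq}.

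For $t\leq T_0$ we have $v_j\leq T_0/\Lambda$. Since no vehicle moves backwards, $s_{i_j}\geq s_--T_0^2/\Lambda\geq Kv_j$.

Let $t\geq T_0$. If $\dot d_j(t)=v_{j+1}(t)-v_j(t)\leq\delta/K$, then by~\eqref{eq:loceq} each human headway is at most $S(v_j,\omega_i)+2\delta$. Subtracting these headways from~\eqref{eq:Jensen} gives $s_{i_j}\geq A(v_j,\omega_{i_j})$. If instead $\dot d_j(t)>\delta/K$, we use
$$0\leq d_j(t-r)\leq d_j(t)-r\dot d_j(t)+r^2/\Lambda$$
with $r=\Lambda\dot d_j(t)/2$. We obtain $d_j(t)\geq\Lambda\delta^2/(4K^2)\geq R+K$, hence $s_{i_j}\geq K\geq Kv_j$.

\smallskip
\textit{Long platoons.} Here~\eqref{eq:Jensen} implies
\begin{equation}
z_j+\kappa n\dot z_j\leq z_{j+1}-3n\delta\qquad\text{on }\R.
\label{eq:long}
\end{equation}
For $t\leq n\tau$ we have $d_j\leq n(s_++\tau)$, thus $v_j\leq\delta/(\tau+K)$. Let $t\in[k\tau,(k+1)\tau]$ with $0\leq k\leq n-1$. Then $z_j(t)+Kv_j(t)\leq z_j(0)+(k+1)\delta$. On the other hand, Lemma~\ref{lem:lag} with the constant $\varphi=x_{i_j+1+k}(0)$ gives
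$$x_{i_j+1}(t)\geq x_{i_j+1}(k\tau)\geq z_j(0)+(k+1)s_--k\delta\geq z_j(0)+2(k+1)\delta.$$
Hence $s_{i_j}\geq Kv_j$.

For $t\geq n\tau$, put $Z:=z_{j+1}(t-n\tau)-3n\delta$. Then $z_{j+1}(t-r)-3n\delta\leq Z+(n\tau-r)_+$ for $r\geq0$. Using~\eqref{eq:long} first directly and then in integrated form, we find
$$z_j(t)+\kappa nv_j(t)\leq Z+n\tau,\qquad z_j(t)\leq Z+\int_0^\infty\frac{e^{-r/(\kappa n)}}{\kappa n}(n\tau-r)_+\,dr\leq Z+\frac{n\tau^2}{2\kappa}.$$
Their convex combination with weight $K/(\kappa n)\leq1$ on the first inequality gives
$$z_j(t)+Kv_j(t)\leq Z+\frac{K\tau}{\kappa}+\frac{n\tau^2}{2\kappa}\leq Z+n\delta.$$
Finally, Lemma~\ref{lem:lag} yields $x_{i_j+1}(t)\geq z_{j+1}(t-(n-1)\tau)-(n-1)\delta\geq Z+2n\delta$. Again $s_{i_j}\geq Kv_j$.
\end{proof}

The margins in~\eqref{eq:E} cost little on average. Indeed, the mean room per vehicle is
\begin{equation}
\bar E(v,\omega):=S_p(v,\omega)+3\delta+(\delta+\kappa q)v\leq S_p(v,\omega)+5\delta,\qquad v\in[0,\bar v],
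\label{eq:Ebar}
\end{equation}
in the sense of the next lemma. We extend $E_j/n_j$ and $\bar E$ to $v\in\R$ with slope $1$ outside $[0,\bar v]$, so that they are increasing and uniformly bi-Lipschitz in $v$. For an $M$-periodic family $(a_j)$, we denote by $\langle a_j\rangle$ the function equal to $a_j/n_j$ on $[m_j,m_{j+1})$.

\begin{lemma}
\label{lem:average}
We have $\max_jn_j=o(N)$, and the fraction of vehicles in long platoons tends to $q$. If the periodic step functions $u^N$, equal to $u_j$ on $[m_j,m_{j+1})$, are uniformly bounded and converge to $u$ in $L^1(0,1)$, then
$$\langle u_j\rangle\wto pu,\qquad\langle E_j(u_j)\rangle\wto\bar E(u,w).$$
\end{lemma}
\begin{proof}
Since $\Theta^N\wto p>0$, every interval of labels eventually contains a driver-assist vehicle. This gives $\max_jn_j=o(N)$. Whether vehicle $i$ is in a long platoon depends only on $\Theta_{i-n_0},\dots,\Theta_{i+n_0}$. By the ergodic theorem, the corresponding indicator satisfies $\chi^N\wto q$, almost surely for all $n_0$ at once.

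Now $\langle u_j\rangle$ is the platoon-wise average of $\Theta^Nu^N$. Likewise, $\langle E_j(u_j)\rangle$ is the platoon-wise average of a sum of continuous functions of $(u^N,w^N)$ multiplied by $1$, $\Theta^N$ or $\chi^N$. These products of strongly and weakly convergent factors have the stated limits. Averaging over intervals of vanishing length does not change weak limits.
\end{proof}

\subsection{Hydrodynamic limit}
\subsubsection{Macroscopic equations}
We close~\eqref{eq:GSOM} by $1/\rho=D(v,w)$.

\begin{assumption}
\label{ass:D}
For some $0<v_-<v_+<\bar v$, the function $D:[v_-,v_+]\times\Omega\to(0,\infty)$ is continuous, and it is increasing and bi-Lipschitz in $v$ uniformly in $\omega$. Moreover $X_0'=D(v_0,w)$ for a measurable $v_0$ with values in $[v_-,v_+]$.
\end{assumption}

The monotonicity of $D$ means that the speed decreases with the density. We require neither convexity of $D$ nor bounded variation of $v_0$. In the Lagrangian coordinate $m$, system~\eqref{eq:GSOM} is equivalent~\cite{wagner} to
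$$\partial_tD(v,w(m))-\partial_mv=0.$$
Extend $D$ to $v\in\R$ with constant positive slopes. An \textit{entropy solution}~\cite{AP,BJ} is a bounded $v\in C(\R_+;L^1_{\mathrm{loc}})$ with $v(0,\cdot)=v_0$ and
\begin{equation}
\partial_t|D(v,w)-D(k,w)|-\partial_m|v-k|\leq0\qquad\text{for all }k\in\R.
\label{eq:entropy}
\end{equation}
We use the following case of the theorem of Audusse and Perthame~\cite{AP}. Suppose that the flux is continuous outside a closed null set of values of $m$, locally bounded, and a monotone bi-Lipschitz function of the conserved variable, uniformly in $m$. Then two entropy solutions, with conserved variables $h=D(v,w)$ and $\tilde h=D(\tilde v,w)$, satisfy
\begin{equation}
\int_a^b|h-\tilde h|(t,m)\,dm\leq\int_{a-ct}^{b+ct}|h-\tilde h|(0,m)\,dm
\label{eq:L1}
\end{equation}
for a constant $c$. Existence, with values in $[v_-,v_+]$, will follow from our proof. In particular, the solution does not depend on the extension of $D$. The associated vehicle trajectories are
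\begin{equation}
X(t,m):=X_0(m)+\int_0^tv(t',m)\,dt',\qquad\partial_mX=D(v,w).
\label{eq:X}
\end{equation}

\subsubsection{The feedback and its limit}
Suppose that $\gamma:=\min(D-S_p)>0$, the minimum being taken on $[v_-,v_+]\times\Omega$. We extend $D$ with slope $\gamma/2$ below $v_-$ and slope $K$ above $v_+$, and we fix $\delta\leq\min\{\gamma/10,s_-/3\}$. By~\eqref{eq:Ebar}, $D\geq\bar E$ on $[0,\bar v]\times\Omega$. We share the available room among the platoons by setting
\begin{equation}
D_j(v):=E_j\bigl(\psi(v,\omega_{i_j})\bigr),\qquad\text{where }\psi\text{ is defined by }\ \bar E(\psi(v,\omega),\omega)=D(v,\omega).
\label{eq:Dj}
\end{equation}
The functions $D_j/n_j$ are increasing and uniformly bi-Lipschitz. On $[0,\bar v]$ we have $\psi(v,\omega)\geq v$, hence $D_j\geq E_j$. Furthermore, in the setting of Lemma~\ref{lem:average},
\begin{equation}
\langle D_j(u_j)\rangle\wto D(u,w).
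\label{eq:Dweak}
\end{equation}
Let $\Phi_j$ be the inverse of $D_j$, truncated to take values in $[0,\bar v]$. Our feedback is
\begin{equation}
\Lambda\dot v_j=\Phi_j\bigl(d_j+\Lambda(v_{j+1}-v_j)\bigr)-v_j,\qquad v_j(0)=0.
\label{eq:feedback}
\end{equation}
Each driver-assist vehicle extrapolates its distance from the next one over a time $\Lambda$ and relaxes towards the speed recommended for that distance. It needs the position and speed of that vehicle, and the size and markers of its own platoon. None of the parameters depends on $N$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:V},~\ref{ass:human},~\ref{ass:init} and~\ref{ass:D} hold, and let $p>0$ be such that
$$D>(1-p)S+pA\qquad\text{on }[v_-,v_+]\times\Omega.$$
Take $\delta$ as above and $\Lambda\geq\Lambda_0$. Then, almost surely:
\begin{enumerate}[label=(\alph*)]
\item the feedback~\eqref{eq:feedback} is admissible for all times, and $|\dot v_j|\leq\delta$;
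\item all human drivers outside a set of at most $(\delta+o(1))N$ vehicles satisfy~\eqref{eq:loceq}, with $T_0$ independent of $N$;
\item for every $T>0$, $X^N$ converges uniformly on $[0,T]\times\R$ to the trajectories~\eqref{eq:X} of the entropy solution of the GSOM.
\end{enumerate}
\end{theorem}
\begin{proof}
The extrapolated positions $y_j:=z_j+\Lambda v_j$ solve the first order system
\begin{equation}
\dot y_j=\Phi_j(y_{j+1}-y_j),\qquad y_j(0)=z_j(0).
\label{eq:virtual}
\end{equation}
If $\dot y_j>0$ then $y_{j+1}-y_j\geq D_j(\dot y_j)\geq E_j(\dot y_j)$. Moreover, $y_{j+1}-y_j\geq E_j(0)$ at all times. Indeed, this holds initially, and the difference is non-decreasing whenever it is at most $D_j(0)$. Thus~\eqref{eq:plan} holds, and (a), (b) follow from Proposition~\ref{prop:track} and Lemma~\ref{lem:average}.

By (a), all vehicles of $I_j$ lie between $z_j$ and $z_{j+1}$. Since $|y_j-z_j|\leq\Lambda$, $\max_jn_j=o(N)$ and $X$ is Lipschitz, (c) reduces to
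\begin{equation}
\sup_{t\leq T}\max_j\bigl|N^{-1}y_j(Nt)-X(t,m_j)\bigr|\to0.
\label{eq:goal}
\end{equation}

\textit{Step 1: prepared data.} Let $\tilde v_0$ be a periodic step function with values in $(0,\bar v)$ and $\int_0^1D(\tilde v_0,w)\,dm=L$. Set $\tilde X_0(m):=X_0(0)+\int_0^mD(\tilde v_0,w)$. By~\eqref{eq:Dweak}, there are constants $a_N\to0$ such that the speeds $u_j(0):=\tilde v_0(m_j)+a_N$ satisfy $\sum_{j=0}^{M-1}D_j(u_j(0))=NL$. Let $\tilde y$ solve
$$\dot{\tilde y}_j=u_j:=D_j^{-1}(\tilde y_{j+1}-\tilde y_j)$$
with these initial speeds and $\tilde y_0(0)=N\tilde X_0(m_0)$. Weak-$\ast$ convergence implies uniform convergence of primitives, so $N^{-1}\tilde y_j(0)-\tilde X_0(m_j)\to0$ uniformly in $j$.

From $\frac{d}{dt}D_j(u_j)=u_{j+1}-u_j$ we get $\dot u_j=\alpha_j(t)(u_{j+1}-u_j)$ with $0\leq\alpha_j\leq c/n_j$. Hence the speeds remain between their initial extremes, and for large $N$ the family $\tilde y$ solves the differential equation in~\eqref{eq:virtual}. Moreover, for a.e. $t$ and each $k\in\R$,
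$$\frac{d}{dt}|u_{j+1}-u_j|\leq|\dot u_{j+1}|-|\dot u_j|,\qquad\frac{d}{dt}|D_j(u_j)-D_j(k)|\leq|u_{j+1}-k|-|u_j-k|.$$
Let $u^N(t,m):=u_j(Nt)$ on $[m_j,m_{j+1})$. By the first inequality, the total variation of $u^N(t,\cdot)$ over a period does not exceed that of $\tilde v_0$. The same bound, multiplied by $c$, holds for $\|\partial_tu^N\|_{L^1(0,1)}=\sum_jn_j|\dot u_j|$. A subsequence of $u^N$ therefore converges to some $\tilde v$ in $C([0,T];L^1(0,1))$ for all $T$.

We multiply the second inequality by $\phi(t,m_j)$, where $\phi\geq0$ is a test function, and we sum and integrate by parts. Since
$$|D_j(u_j)-D_j(k)|=D_j(\max\{u_j,k\})-D_j(\min\{u_j,k\}),$$
we can pass to the limit by~\eqref{eq:Dweak}, and $\tilde v$ satisfies~\eqref{eq:entropy}. By~\eqref{eq:L1}, the whole sequence converges. Integrating in time, we see that the rescaled positions converge in $L^1$ to the trajectories $\tilde X$ associated with $\tilde v$. Since $|\tilde y_{j+1}-\tilde y_j|=O(n_j)$, the convergence is uniform. Thus~\eqref{eq:goal} holds for $\tilde y$ and $\tilde X$.

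\textit{Step 2: general data.} Approximate $v_0$ in $L^1$ by step functions with values in $[v_-,v_+]$, and add vanishing constants so that Step~1 applies. By~\eqref{eq:L1}, the corresponding solutions $\tilde v$ converge to an entropy solution $v$ with datum $v_0$ and values in $[v_-,v_+]$. The equi-Lipschitz functions $\tilde X$ converge uniformly to $X$. Since each $\Phi_j$ is non-decreasing, $\max_j|y_j-\tilde y_j|$ is non-increasing in time. The upper limit in~\eqref{eq:goal} is therefore at most $\|X_0-\tilde X_0\|_\infty+\|X-\tilde X\|_\infty$, which is arbitrarily small.
\end{proof}

\begin{corollary}
\label{cor:threshold}
Under the same four assumptions, suppose that $A<S$ on $[v_-,v_+]\times\Omega$, and define $p_\ast$ by~\eqref{eq:pstar} with the maximum on this set.
\begin{enumerate}[label=(\alph*)]
\item If $p>p_\ast$, the GSOM is the hydrodynamic limit of the feedback~\eqref{eq:feedback}.
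\item If $p<p_\ast$, the set of states $\{D<S_p\}$ is not empty. No solution taking values in it on a subset of $(0,T)\times(0,1)$ of positive measure is a limit in $\cX$ of admissibly controlled traffic. This applies in particular to the corresponding constant solutions.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $D-S_p=p(S-A)-(S-D)$. Apply Theorem~\ref{thm:main} for (a) and Proposition~\ref{prop:constraint} for (b).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} uses the concavity of $V$ only through the convexity of $E_j$. Without it, the proof still applies if $S$ is replaced in $E_j$ and $S_p$ by a $C^1$ majorant $\tilde S$, convex and non-decreasing in $v$, such that $\tilde S(0,\cdot)+3\delta\leq s_-$. For an S-shaped speed function as in~\cite{bando}, one may take $\tilde S=S$ on the concave branch of $V$ and continue it by the tangent line. We do not claim sharpness in this case.
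\end{remark}

\section{Hydrodynamic optimisation}
\label{sect:opt}
In~\cite{CPT}, flux and congestion are optimised after the passage to the macroscopic scale. Here we optimise at the scale of the vehicles and pass to the limit afterwards. Consider
$$J_N:=\frac1N\sum_{i=0}^{N-1}\int_0^T\Bigl(\ell(\dot x_i(Nt),\omega_i)+g(s_i(Nt))\Bigr)dt.$$

\begin{assumption}
\label{ass:cost}
The function $\ell$ is continuous on $[0,B]\times\Omega$ and convex in the speed. The function $g\geq0$ is of class $C^1(\R_+)$, convex and non-increasing, and $g(S(\cdot,\omega))$ is convex on the range of $V(\cdot,\omega)$.
\end{assumption}

The choice $\ell=-v$, $g=0$ maximises the flux. For vehicles of length $l>0$, the choice $g(s)=1/(l+s)$ gives the integral of the squared microscopic density along the road. With the speed function $V=\omega s/(a+s)$ of~\cite{CPT} we then have $g(S)=(\omega-v)/(l\omega+(a-l)v)$, which is convex if $l\leq a$.

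For $X\in\cR_p$, let $v:=\partial_tX$ and let the mean headway $h$ be the density of the absolutely continuous part of $\partial_mX$. We define
\begin{equation}
J(X):=\int_0^T\!\!\int_0^1\left[\ell(v,w)+(1-p)\,g(S(v,w))+p\,g\!\left(\frac{h-(1-p)S(v,w)}{p}\right)\right]dm\,dt.
\label{eq:J}
\end{equation}

\begin{theorem}
\label{thm:gamma}
Let Assumptions~\ref{ass:V},~\ref{ass:human},~\ref{ass:init} and~\ref{ass:cost} hold, and let $p>0$. Almost surely:
\begin{enumerate}[label=(\alph*)]
\item if admissible controls produce $X^N\to X$ in $\cX$, then $X\in\cR_p$ and $\liminf J_N\geq J(X)$;
\item for every $X\in\cR_p$ there are admissible open-loop controls such that $X^N\to X$ in $\cX$ and $J_N\to J(X)$;
\item the infimum of $J_N$ over admissible controls converges to $\min_{\cR_p}J$, and limit points of asymptotically optimal flows minimise $J$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $X\in\cR_p$ by Proposition~\ref{prop:constraint}. The term containing $\ell$ is weakly lower semicontinuous. For the other one, pass to a subsequence realising the lower limit and such that $g(s^N)\wto\bar g$. Fix $\sigma\geq0$ and $k\in[0,\bar v]$. Set $\lambda:=-g'(\sigma)\geq0$ and $H:=g(S)+\lambda S$, which is convex in the speed. Omitting the marker,
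$$g(s^N)+\lambda s^N\geq(1-\Theta^N)\bigl[H(k)+\partial_vH(k)(V(s^N)-k)\bigr]+\Theta^N\bigl[g(\sigma)+\lambda\sigma\bigr].$$
Using~\eqref{eq:weak} and taking absolutely continuous parts, we obtain a.e.
$$\bar g+\lambda h\geq(1-p)\bigl[H(k)+\partial_vH(k)(v-k)\bigr]+p\bigl[g(\sigma)+\lambda\sigma\bigr].$$
By continuity in $(k,\sigma)$, this holds for all $(k,\sigma)$ outside one null set. Choosing $k=v$ and $p\sigma=h-(1-p)S(v,w)\geq0$, the terms containing $\lambda$ cancel and (a) follows.

\smallskip
(b) \textit{Step 1: regularisation.} Extend $X$ by $X_0$ to $t<0$, which preserves the inequalities defining $\cR_p$. Let $u_\ast:=\min\{\bar v/2,s_-/(2K)\}$, $\theta\in(0,1)$ and $X^\theta:=(1-\theta)X+\theta(X_0+u_\ast t)$. By convexity of $S_p$,
$$\theta u_\ast\leq\partial_tX^\theta\leq\bar v-\theta u_\ast,\qquad\partial_mX^\theta\geq S_p(\partial_tX^\theta,w)+\theta s_-/2.$$
Let $\varrho_\varepsilon$ be a standard mollifier supported in $(0,\varepsilon)^2$. As $w$ is piecewise continuous, there are continuous periodic functions $b_\varepsilon$, with means $\bar b_\varepsilon\to0$, such that $|S_p(k,w(m))-S_p(k,w(m'))|\leq b_\varepsilon(m)$ for $k\in[0,\bar v]$ and $|m-m'|\leq\varepsilon$. Set
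$$Y:=\varrho_\varepsilon\ast X^\theta+\int_0^m(b_\varepsilon-\bar b_\varepsilon),\qquad u:=\partial_tY,\qquad r:=\varepsilon+\|Y(0,\cdot)-X_0\|_\infty.$$
Then $Y\in C^1$, $u$ is smooth with values in $[\theta u_\ast,\bar v-\theta u_\ast]$, and $r\to0$ as $\varepsilon\to0$. For small $\varepsilon$, Jensen's inequality gives
$$\partial_mY\geq S_p(u,w)+\theta s_-/4.$$
As $\varepsilon\to0$ and then $\theta\to0$, we have $Y\to X$ in $\cX$ and, by differentiation of measures, $(u,\partial_mY)\to(v,h)$ in measure. The integrand in~\eqref{eq:J} is bounded and continuous, hence $J(Y)\to J(X)$.

\textit{Step 2: construction of the control.} Take $\delta\leq\theta s_-/24$, the corresponding objects of Section~\ref{sect:binary} and $\Lambda=\Lambda_0$. We distribute the spare room equally among the nearby driver-assist vehicles:
$$\Gamma:=\frac{\partial_mY-\bar E(u,w)-\delta}{p}\geq0,\qquad F_j(t):=E_j(u(t,m_j))+\delta n_j+\Gamma(t,m_j).$$
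By Lemma~\ref{lem:average}, $\langle F_j(t)\rangle\wto\partial_mY(t,\cdot)$ for each $t$. Thus the numbers
$$e_j(t):=F_j(t)-N\bigl(Y(t,m_{j+1})-Y(t,m_j)\bigr)$$
have partial sums $o(N)$, uniformly over one period. Each $e_j$ is $c\,n_j$-Lipschitz in $t$, with $c$ independent of $N$ and $j$. Define the $M$-periodic correctors
$$c_j(t):=\frac1N\left(\sum_{k=0}^{j-1}e_k(t)-(m_j-m_0)\sum_{k=0}^{M-1}e_k(t)\right),\qquad0\leq j\leq M.$$
Let $\tilde c_j$ be their piecewise affine interpolants on a fixed time grid of step at most $\delta/(4c)$. Then $\tilde c_j$ and its derivative tend to zero uniformly in $j$ and $t$. Put
$$\hat y_j(Nt):=N\bigl(Y(t,m_j)+\tilde c_j(t)-2r\bigr).$$
For large $N$ we have $\hat y_j(0)\leq z_j(0)\leq\hat y_j(0)+4rN$ and
\begin{equation}
\dot{\hat y}_j(Nt)=u(t,m_j)+o(1),\qquad\bigl|(\hat y_{j+1}-\hat y_j)(Nt)-F_j(t)\bigr|\leq\delta n_j/2.
\label{eq:hat}
\end{equation}
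Hence $\hat y$ satisfies the inequalities in~\eqref{eq:plan}. So does the constant family $z_j(0)$, and therefore so does $y_j:=\max\{\hat y_j,z_j(0)\}$, continued by constants after time $NT$. Since $y_j(0)=z_j(0)$, Proposition~\ref{prop:track} provides an admissible control. As in the proof of Theorem~\ref{thm:main}, it satisfies $\limsup\|X^N-Y\|_\infty\leq2r$.

\textit{Step 3: the cost.} For $t>t_1:=8r/(\theta u_\ast)$ we have $y_j(Nt)=\hat y_j(Nt)$ for all $j$. Fix such a $t$. The exponential kernel relating $z_j$ to $y_j$ does not depend on $N$, so~\eqref{eq:hat} gives, for large $N$ and uniformly in $j$,
$$v_j(Nt)=u(t,m_j)+o(1),\qquad|d_j(Nt)-F_j(t)|\leq\delta n_j.$$
By~\eqref{eq:loceq}, in a short platoon all speeds are within $\delta+o(1)$ of $u$, and the human headways are within $\delta+o(1)$ of $S(u,\omega_i)$. By subtraction, with all functions evaluated at $(t,m_j)$,
$$s_{i_j}(Nt)=A(u,w)+\Gamma+O(\delta n_j)=\frac{\partial_mY-(1-p)S(u,w)}{p}+O(\delta n_j/p),$$
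with absolute implied constants. Now $g$ is Lipschitz, $\sum_jn_j=N$, the costs are bounded and long platoons contain at most $(\delta+o(1))N$ vehicles. Since $\Theta^N\wto p$, we conclude that $\limsup|J_N-J(Y)|$ is bounded by a constant multiple of $t_1$ plus a quantity which vanishes with $\delta$. Letting $\delta$, $\varepsilon$, $\theta$ tend to zero in this order, a diagonal argument proves (b).

\smallskip
(c) By (b), $\limsup\inf J_N\leq\inf_{\cR_p}J$. By Proposition~\ref{prop:constraint} and (a), every sequence of asymptotically optimal flows has a subsequence converging to some $X\in\cR_p$, along which $J(X)\leq\liminf\inf J_N$. The claim follows.
\end{proof}

\begin{remark}
Part (b) also settles the case $p=p_\ast>0$ of Corollary~\ref{cor:threshold}: the solutions of the GSOM then belong to $\cR_p$, so they are limits of open-loop controls. The idea that speed control turns a fundamental diagram into a convex inequality is known for cell transmission models~\cite{CLS}.
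\end{remark}

\section{Case studies}
\label{sect:cases}
We return to the setting of~\cite{CPT}, where $A=0$ and $v=V(s_d(\rho,w),w)$, i.e. $S(v,w)=s_d(\rho,w)$. The constraint of Proposition~\ref{prop:constraint} becomes
\begin{equation}
(1-p)\rho s_d(\rho,w)\leq1.
\label{eq:sd}
\end{equation}
It is not visible in the kinetic description, where the mean headway is not tied to $1/\rho$. If $s_d$ is $C^1$ with $\partial_\rho s_d<0$, then on a range of states complying with Assumption~\ref{ass:D} we obtain
$$p_\ast=\left(1-\frac{1}{\max\rho s_d}\right)_+.$$

The choice $s_d=1/\rho$ gives the generalised Aw-Rascle-Zhang model~\cite{FHS} and $p_\ast=0$. Hence this model is an exact hydrodynamic limit at \textit{every} positive penetration rate. For instance, take~\eqref{eq:second} with $V=\omega s/(1+s)$, $\Omega=[\frac12,1]$, $P=s/(0.05+s)$ and $\beta=0.1$. At $s=1$ we have $2\partial_sV\geq0.25>\beta+2P'$, so every human driver amplifies slow oscillations. Theorem~\ref{thm:main} applies nonetheless, with any $\bar v<\frac12$ and any $p>0$. The faster traffic prescribed by $s_d=1.25/\rho$ has instead $p_\ast=20\%$.

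The flux-maximising headway of~\cite{CPT} solves $(a+s_d)^2\log s_d=a\rho w/\mu$. It increases with $\rho$, so Theorem~\ref{thm:main} does not cover it, but~\eqref{eq:sd} remains necessary. With the values $a=1$, $\mu=0.1$, $\rho=0.8$, $w=0.55$ used in the simulations of~\cite{CPT}, we find $s_d>1.77$. The corresponding uniform flow cannot be produced by any admissible control if $p\leq29\%$.

Finally, by convexity the congestion term in~\eqref{eq:J} is at least $g(h)$, the value computed from the macroscopic density alone. If $p<1$ and $g$ is strictly convex, equality holds only when $h=S(v,w)$. Indeed, slowing down the traffic opens gaps in front of the driver-assist vehicles while the human drivers bunch up behind them. A functional of $\rho$ alone misses this effect.

\section{Conclusions}
\label{sect:conclusions}
For the class of drivers considered here, we have proved that the bottom-up control of a GSOM proposed in~\cite{CPT} can be carried out on the particle system, and we have identified the penetration rate it requires. This rate depends only on equilibrium headways. The instability of the drivers affects the parameters of the feedback, but neither the threshold nor the limit equations. Likewise, the limit optimisation problem retains from the human dynamics only the function $S$.

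Our construction relies on communication between consecutive driver-assist vehicles, on a start from rest and on an anticipation time $\Lambda$ which we have not tried to optimise and which may be very large for small $p$. Lane changes and large random disturbances are not covered. It would be interesting to know whether the same threshold can be reached by a feedback which recovers from such disturbances by itself, or by one which observes only the vehicle immediately ahead.

\begin{thebibliography}{99}
\bibitem{alanqary} A.~Alanqary, A.~M. Bayen, X.~Gong, A.~Gollakota, A.~Keimer, and A.~Pandian. Optimal control of ODE car-following models: applications to mixed-autonomy platoon control via coupled autonomous vehicles. arXiv:2508.19417.
\bibitem{ACPS} G.~Albi, Y.-P. Choi, M.~Piu, and S.~Song. Micro-macro and macro-macro limits for controlled leader-follower systems. arXiv:2508.04020.
\bibitem{AP} E.~Audusse and B.~Perthame. Uniqueness for scalar conservation laws with discontinuous flux via adapted entropies. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 135:253--265, 2005.
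\bibitem{AKMR} A.~Aw, A.~Klar, T.~Materne, and M.~Rascle. Derivation of continuum traffic flow models from microscopic follow-the-leader models. \emph{SIAM J. Appl. Math.}, 63:259--278, 2002.
\bibitem{BR} P.~Bagnerini and M.~Rascle. A multiclass homogenized hyperbolic model of traffic flow. \emph{SIAM J. Math. Anal.}, 35:949--973, 2003.
\bibitem{BT} M.~Bahavarnia and A.~F. Taha. Stabilizing traffic flow via autonomous vehicles: a less conservative approach. arXiv:2609.08218.
\bibitem{BJ} P.~Baiti and H.~K. Jenssen. Well-posedness for a class of $2\times2$ conservation laws with $L^\infty$ data. \emph{J. Differential Equations}, 140:161--185, 1997.
\bibitem{bando} M.~Bando, K.~Hasebe, A.~Nakayama, A.~Shibata, and Y.~Sugiyama. Dynamical model of traffic congestion and numerical simulation. \emph{Phys. Rev. E}, 51:1035--1042, 1995.
\bibitem{CGK} F.~Cao, X.~Gong, and A.~Keimer. Analysis of the long-term behavior of the ``Bando--follow-the-leader'' car-following model. arXiv:2603.00300.
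\bibitem{CF} P.~Cardaliaguet and N.~Forcadel. From heterogeneous microscopic traffic flow models to macroscopic models. arXiv:1907.02310.
\bibitem{CPT} F.~A. Chiarello, B.~Piccoli, and A.~Tosin. Multiscale control of generic second order traffic models by driver-assist vehicles. arXiv:2008.07439.
\bibitem{CLS} G.~Como, E.~Lovisari, and K.~Savla. Convexity and robustness of dynamic traffic assignment and freeway network control. arXiv:1509.06189.
\bibitem{DFFR} M.~Di~Francesco, S.~Fagioli, and M.~D. Rosini. Many particle approximation of the Aw-Rascle-Zhang second order model for vehicular traffic. \emph{Math. Biosci. Eng.}, 14:127--141, 2017.
\bibitem{DFR} M.~Di~Francesco and M.~D. Rosini. Rigorous derivation of nonlinear scalar conservation laws from follow-the-leader type models via many particle limit. \emph{Arch. Ration. Mech. Anal.}, 217:831--871, 2015.
\bibitem{DTZ} G.~Dimarco, A.~Tosin, and M.~Zanella. Kinetic derivation of Aw-Rascle-Zhang-type traffic models with driver-assist vehicles. \emph{J. Stat. Phys.}, 186:17, 2022.
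\bibitem{FHS} S.~Fan, M.~Herty, and B.~Seibold. Comparative model accuracy of a data-fitted generalized Aw-Rascle-Zhang model. \emph{Netw. Heterog. Media}, 9:239--268, 2014.
\bibitem{FIM} N.~Forcadel, C.~Imbert, and R.~Monneau. Homogenization of accelerated Frenkel-Kontorova models with $n$ types of particles. \emph{Trans. Amer. Math. Soc.}, 364:6187--6227, 2012.
\bibitem{FS} N.~Forcadel and W.~Salazar. Homogenization of second order discrete model and application to traffic flow. \emph{Differential Integral Equations}, 28:1039--1068, 2015.
\bibitem{FPR} M.~Fornasier, B.~Piccoli, and F.~Rossi. Mean-field sparse optimal control. \emph{Philos. Trans. R. Soc. A}, 372:20130400, 2014.
\bibitem{GGLP} M.~Garavello, P.~Goatin, T.~Liard, and B.~Piccoli. A multiscale model for traffic regulation via autonomous vehicles. arXiv:1910.04021.
\bibitem{greenberg} J.~M. Greenberg. Congestion redux. \emph{SIAM J. Appl. Math.}, 64:1175--1185, 2004.
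\bibitem{GOM} S.~Guo, G.~Orosz, and T.~G. Molnar. Connected cruise and traffic control for pairs of connected automated vehicles. arXiv:2212.01756.
\bibitem{HPT} A.~Hayat, B.~Piccoli, and S.~Truong. Dissipation of traffic jams using a single autonomous vehicle on a ring road. \emph{SIAM J. Appl. Math.}, 83:909--937, 2023.
\bibitem{KT} R.~Korbmacher and A.~Tordeux. Breaking behavioral uniformity in traffic flow: analytical derivation and numerical verification of optimal cooperative buffering. arXiv:2610.11557.
\bibitem{stern} R.~E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments. \emph{Transportation Res. Part C}, 89:205--221, 2018.
\bibitem{sugiyama} Y.~Sugiyama et al. Traffic jams without bottlenecks -- experimental evidence for the physical mechanism of the formation of a jam. \emph{New J. Phys.}, 10:033001, 2008.
\bibitem{wagner} D.~H. Wagner. Equivalence of the Euler and Lagrangian equations of gas dynamics for weak solutions. \emph{J. Differential Equations}, 68:118--136, 1987.
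\bibitem{ZMY} C.~Zhao, T.~G. Molnar, and H.~Yu. Leveraging cooperative connected automated vehicles for mixed traffic safety. arXiv:2406.11508.
\bibitem{ZWL} Y.~Zheng, J.~Wang, and K.~Li. Smoothing traffic flow via control of autonomous vehicles. arXiv:1812.09544.
\end{thebibliography}
\end{document}
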